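# On the Limit Sets of Stochastic Approximation with Controlled Markov Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded stochastic approximation iterates driven by controlled Markov noise converge to an internally chain transitive set of the averaged dynamics. Karmakar's thesis proves this on one and on two time-scales, asking only that the transition kernel be continuous. We determine how far the conclusion can be strengthened.

Suppose that the noise has finitely many states, that its transition probabilities are positive with modulus of continuity $\omega$ in the iterate, and that the averaged dynamics is a Lipschitz o.d.e. in $\mathbb R^d$. Under a regularity condition on $\omega$, we characterize the sets that can be the limit set with positive probability. They comprise all internally chain transitive sets of all such o.d.e.s if and only if
$$\sum_n a(n)\,\omega(a(n))^d=\infty,$$
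where $a(n)$ is the step-size. For $a(n)=n^{-k}$ and $d\ge2$, the critical Hölder exponent is $(1-k)/(kd)$. We also prove a converse to the two time-scale theorem that needs no control process. Both constructions have non-degenerate i.i.d. additive noise.

## 1 Brief Introduction and Organization

Consider the recursion
$$\theta_{n+1}=\theta_n+a(n)\,[h(\theta_n,Z_n)+M_{n+1}],\qquad \theta_n\in\mathbb R^d. \tag{1}$$
Here $\{M_n\}$ is a martingale difference sequence, and the Markov noise $\{Z_n\}$ is driven by the iterates and by a control process. Building on Borkar [5], Chapter 2 of [10] shows that the limit set of bounded iterates is internally chain transitive for an averaged differential inclusion. The same is shown for the slower of two coupled recursions. These results need only continuity of the kernel on a compact state space. The Poisson equation method [4, 11], which gives the lock-in estimates of [10, Chapter 4], needs quantitative regularity in $\theta$.

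We ask whether anything more can be said about the limit set in a very favourable case. The state space is finite, every transition has positive probability, and all controls give the same averaged vector field. The control then has no effect on the limiting o.d.e.

It turns out that the control retains a drift of order $\omega(a(n))$, and no more. The question therefore becomes a deterministic one: which sets can be traced out with an error of a given vanishing size $r(t)$? We show that every internally chain transitive set of every Lipschitz field can be traced out exactly when $\int r(t)^d\,dt=\infty$. One direction is a packing argument. For the other we build a continuum of equilibria that eventually becomes impossible to climb.

The closest earlier result is Benaïm's converse to the limit set theorem [1], see also [3, 6]. It realizes any internally chain transitive set by a perturbation tailored to that set, with no prescribed rate of decay and no exciting noise. In the opposite direction, non-convergence theorems exclude unstable equilibria and cycles when the noise is exciting and the remaining error is small [2, 7, 12, 13]. Chains with summable errors were studied by Easton [9], and lengths of chains with a constant error by Richeson and Wiseman [14]. We know of no earlier necessary and sufficient condition on the error rate, or on the kernel, for the converse to hold.

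Section 2 gives the assumptions and the results. Section 3 solves the deterministic problem, and Section 4 transfers the solution to (1). Section 5 treats two time-scales without a control. Section 6 discusses the assumptions, and Section 7 concludes.

## 2 Background, Problem Definition, and Assumptions

### 2.1 Definition and Notation

We write $\|\cdot\|$ for the maximum norm. Let $F:\mathbb R^d\to\mathbb R^d$ be Lipschitz with constant $L\ge 1$, let $\Phi_t$ be its flow, and put $\Phi=\Phi_1$.

A nonempty compact invariant set $A$ is *internally chain transitive* if the following holds for all $x,y\in A$ and $\epsilon,T>0$. There are finitely many orbit segments in $A$, each of duration greater than $T$, such that the first starts within $\epsilon$ of $x$, each later one starts within $\epsilon$ of the end of its predecessor, and the last ends within $\epsilon$ of $y$. Every compact connected set of equilibria is internally chain transitive.

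A *path* is a locally Lipschitz map $\gamma$ from an interval into $\mathbb R^d$. Its *defect* is $\|\dot\gamma(t)-F(\gamma(t))\|$, defined for almost every $t$. The *limit set* of a sequence, or of a path on $[0,\infty)$, is its set of limit points. Whenever we speak of a limit set, the sequence or path is required to be bounded. We put $t(n)=\sum_{m<n}a(m)$.

We use Azuma's inequality in its maximal form. A real martingale starting at $0$, with increments bounded by constants $c_k$, leaves $[-x,x]$ with probability at most $2\exp(-x^2/(2\sum c_k^2))$.

### 2.2 Problem Definition

The recursion (1) is adapted to a filtration $\{\mathcal F_n\}$. As in the lock-in framework, it may be started at any time $n_0$. We assume the following.

**(A1)** $Z_n$ takes values in a finite set. There is an adapted control $U_n$, with values in a compact metric space, such that
$$P(Z_{n+1}=z'\mid\mathcal F_n)=p(z'\mid Z_n,U_n,\theta_n).$$
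The kernel $p$ is continuous and strictly positive. For $\|\theta\|,\|\theta'\|\le R$,
$$|p(z'\mid z,u,\theta)-p(z'\mid z,u,\theta')|\le C_R\,\omega(\|\theta-\theta'\|).$$

**(A2)** Each $h(\cdot,z)$ is Lipschitz. The martingale differences satisfy $\|M_{n+1}\|\le C(1+\|\theta_n\|)$.

**(A3)** For every fixed $\theta$ and every stationary randomized control, the stationary mean of $h(\theta,Z_n)$ is $F(\theta)$.

Thus all ergodic occupation measures give the same average, and the differential inclusion of [5, 10] is the o.d.e. $\dot\theta=F(\theta)$.

**(A4)** The step-sizes are positive and non-increasing, with $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.

**(A5)** The modulus $\omega$ is continuous and non-decreasing, with $\omega(0)=0$ and $\omega(1)=1$. For some $\beta\in(0,\frac12)$, the function $\omega(x)/x^\beta$ is non-increasing. Put
$$r_n=\omega(a(n)),\qquad r(t)=r_n\ \text{ for } t(n)\le t<t(n+1).$$
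There is a constant $K\geq 1$ with $r(t)\le K\,r(t+2)$ for all $t$.

In particular, $\omega(x)\ge x^\beta$ for $x\le1$, so that $a(n)=o(r_n)$. Also $\omega(Cx)\le C\omega(x)$ for $C\ge1$.

**Definition.** Fix step-sizes and a modulus satisfying **(A4)** and **(A5)**. A set $A$ is *attainable for $F$* if some recursion satisfying **(A1)–(A3)** has limit set $A$ with positive probability.

### 2.3 Statement of the results

**Theorem 1 (Exact criterion).** *Under* **(A4)** *and* **(A5)**, *the following are equivalent.*

1. *For every Lipschitz $F$ on $\mathbb R^d$, every internally chain transitive set is attainable.*
2. $\sum_n a(n)\,\omega(a(n))^d=\infty$.

**Corollary 1.**

(a) *Let $a(n)=(n+1)^{-k}$ with $\frac12<k\le1$, and let $d\ge2$. For Hölder kernels of exponent $\alpha\in(0,1]$, statement 1 holds if and only if $\alpha\le\dfrac{1-k}{kd}$.*

(b) *Let $a(n)=1/(n+1)$. For kernels with modulus of order $(\ln\frac1x)^{-s}$, $s>0$, statement 1 holds if and only if $s\le 1/d$.*

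(c) *For continuous kernels, statement 1 holds for all step-sizes satisfying* **(A4)**.

The next theorem describes the attainable sets whether or not the series diverges.

**Theorem 2 (Attainable sets).** *Under* **(A4)** *and* **(A5)**, *a set is attainable for $F$ if and only if it is the limit set of a path with defect $O(r(t))$. It can then be attained with probability arbitrarily close to one, using a chain with $4^d$ states and i.i.d. noise $M_n$ uniform on $[-1,1]^d$.*

The last theorem concerns the coupled recursions
$$\theta_{n+1}=\theta_n+a(n)[F(\theta_n)+Z_n+M^{(1)}_{n+1}],\qquad w_{n+1}=w_n+b(n)[-w_n+M^{(2)}_{n+1}]. \tag{2}$$
Here $w_n\in\mathbb R$. The pair $(M^{(1)}_{n+1},M^{(2)}_{n+1})$ is uniform on $[-1,1]^{d+1}$ and independent of $(\mathcal F_n,Z_{n+1})$.

**Theorem 3 (Two time-scales, no control).** *Let $\{a(n)\}$ and $\{b(n)\}$ both satisfy* **(A4)**, *with $a(n)/b(n)\to0$. Let $A$ be internally chain transitive for a Lipschitz $F$, and let $\epsilon>0$. There is a continuous kernel $p(z'\mid z,\theta,w)$ on $\{0\}\cup\{-1,1\}^d$ with these properties.*

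- *It is irreducible for all $(\theta,w)$, and its invariant law has mean zero when $w=0$.*
- *From a suitable initial time and initial law, the sequence $\{\theta_n\}$ in (2) has limit set $A$ with probability at least $1-\epsilon$.*

The slower o.d.e. of (2) is then $\dot\theta=F(\theta)$. So no internally chain transitive set of a Lipschitz o.d.e. can be removed from the conclusion of [10, Theorem 1], even with exciting noise and a linear fast recursion.

## 3 Paths with Vanishing Defect

In this section $r$ is any positive non-increasing function on $[0,\infty)$ that tends to zero.

Given a finite or infinite sequence $\{y_l\}$, define the path
$$\gamma(l+s)=\Phi_s(y_l)+s\,(y_{l+1}-\Phi(y_l)),\qquad 0\le s\le1. \tag{3}$$
On $[l,l+1]$ it stays within $\|y_{l+1}-\Phi(y_l)\|$ of the orbit of $y_l$. Its defect there is at most $(1+L)\|y_{l+1}-\Phi(y_l)\|$.

**Lemma 1.** *Let $A$ be internally chain transitive, $x,y\in A$ and $\eta>0$. There are points $z_0=x,z_1,\dots,z_J=y$ of $A$, with $J\ge1$, such that $\|z_{i+1}-\Phi(z_i)\|\le\eta$.*

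*Proof.* Take orbit segments as in the definition, with $T=1+1/\epsilon$. Divide a segment of duration $\tau$ into $\lfloor\tau\rfloor$ equal parts. Each part has duration in $[1,1+\epsilon]$. List the starting points of all the parts in order, replace the first by $x$, and append $y$. Each error is at most $(e^L+1+\max_A\|F\|)\epsilon$. Now take $\epsilon$ small. ∎

### 3.1 The divergent case

For a constant error, covering numbers bound the length of a shortest chain [14]. We need a version in which the permitted error shrinks along the chain.

**Lemma 2.** *If $\int_0^\infty r^d\,dt=\infty$, every internally chain transitive set $A$ is the limit set of a path with defect at most $r(t)$.*

*Proof.* Put $\epsilon_l=r(l+1)/(1+L)$, so that $\sum\epsilon_l^d=\infty$. Fix $x,y\in A$ and a time $l_0$. We claim that one can go from $y_{l_0}=x$ to $y$ in a finite positive number of steps, through points of $A$, with
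$$\|y_{l+1}-\Phi(y_l)\|\le\epsilon_l .$$

Let $W$ be the $\epsilon_0$-neighbourhood of $A$. Choose $N$ such that $\sum_{l=l_0}^N(\epsilon_l/2)^d>\operatorname{vol}W$. Take $z_0,\dots,z_J$ from Lemma 1 with $\eta=\epsilon_N/2$.

Set $y_l=z_{i_l}$, where $i_{l_0}=0$. As long as $l\le N$ and $i_l<J$, let $i_{l+1}$ be the *largest* index $i$ with $\|z_i-\Phi(y_l)\|\le\epsilon_l$. The index $i_l+1$ qualifies, so $i_{l+1}>i_l$.

Suppose that $i_l<J$ for all $l_0\le l\le N$. For $l<m\le N$ we have $i_m+1>i_{l+1}$, and maximality gives $\|z_{i_m+1}-\Phi(y_l)\|>\epsilon_l$. Since $\|z_{i_m+1}-\Phi(y_m)\|\le\eta$, it follows that
$$\|\Phi(y_m)-\Phi(y_l)\|>\epsilon_l/2\ge(\epsilon_l+\epsilon_m)/4 .$$
The cubes of side $\epsilon_l/2$ centred at $\Phi(y_l)$, for $l_0\le l\le N$, are therefore disjoint subsets of $W$. This contradicts the choice of $N$ and proves the claim.

Apply the claim repeatedly, so as to visit each point of a countable dense subset of $A$ infinitely often. The path (3) then has defect at most $r(t)$. Since $A$ is invariant and $\epsilon_l\to0$, its limit set is $A$. ∎

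### 3.2 The convergent case

The example is a tightly folded continuum of equilibria, in the spirit of Whitney's arc of critical points [15].

**Lemma 3.** *Suppose that $\int_0^\infty r^d\,dt<\infty$. There is a compact connected set $A\subset\mathbb R^d$ such that, for the Lipschitz field*
$$F(x)=-\operatorname{dist}(x,A)\,(1,0,\dots,0),$$
*no path with defect $O(r(t))$ has limit set $A$.*

*Proof.* Choose $\kappa_j>0$ such that $\sum_l\min(r(l)^d,\kappa_j)\le2^{-j}$, and put $\epsilon_l^d=\sum_{j\ge1}\min(r(l)^d,\kappa_j)$. Then $\{\epsilon_l\}$ is non-increasing, $\sum\epsilon_l^d<\infty$, and $\epsilon_l/r(l)\to\infty$. It suffices to treat paths whose defect is at most $\epsilon_l$ on $[l,l+1]$ for all large $l$.

*Step 1: the set.* Write $x=(x^1,x')$ and call $x^1$ the height. For $j\ge1$ let
$$\nu_j=\#\{l\ge1:\ 44\epsilon_l\ge2^{-j-1}\},\qquad m_j=1+\lfloor\nu_j2^{-j(d-1)}\rfloor .$$
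Let $P_j$ be a nearest-neighbour walk that starts at $0$ and visits each point of $2^{-j}\mathbb Z^{d-1}\cap[0,1]^{d-1}$ exactly once. The usual back-and-forth ordering gives such a walk. For $d=1$ it is a single point.

We build a polygonal curve from the origin, one storey after another. In storey $j$ the following is done $m_j$ times: traverse $P_j$ at constant height, rise by $2^{-j}$, traverse $P_j$ backwards, and rise by $2^{-j}$ again.

The curve is simple and its height is non-decreasing. The vertices of storey $j$ lie in $2^{-j}\mathbb Z^d$. That storey has $2m_j(2^j+1)^{d-1}\ge\nu_j$ edges, each of length $2^{-j}$. The total height is
$$H=\sum_j2m_j2^{-j}\le2+2\sum_j\nu_j2^{-jd}\le2+4\cdot88^d\sum_l\epsilon_l^d<\infty .$$
Let $A$ be the union of the curve, the face $\{H\}\times[0,1]^{d-1}$ and the segment $[H,H+1]\times\{0\}$. This set is compact and connected.

Number the edges $1,2,\dots$ along the curve, and let $\ell_i$ be the length of edge $i$. If edge $i$ belongs to storey $j+1$, then $i>\nu_j$. Hence
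$$\ell_i>44\,\epsilon_i\qquad\text{for all edges beyond the first storey.} \tag{4}$$

For $z\in A$, let $I(z)$ be the least number of an edge containing $z$, with $I(z)=\infty$ if $z^1\ge H$. If $I(z)$ is finite, then
$$I(\bar z)>I(z)+1\quad\Longrightarrow\quad\|\bar z-z\|\ge\ell_{I(z)}/2 . \tag{5}$$
To see this, let edge $I(z)$ belong to storey $j$. If edge $I(\bar z)$ belongs to storey $j$ or $j+1$, the two edges are disjoint axis-parallel segments with endpoints in $2^{-j-1}\mathbb Z^d$. Their distance is then at least $2^{-j-1}$. Otherwise the whole of storey $j+1$ lies between the two heights.

*Step 2: a path advances by at most one edge at a time.* Let $\gamma$ be a path as above, let $l$ be large, and put
$$\rho_l=\int_l^{l+1}\operatorname{dist}(\gamma(t),A)\,dt,\qquad \psi(x)=x^1+\|x'\|.$$
The function $\psi$ is subadditive, and $\psi(x)\le2\|x\|$. From the form of $F$,
$$\psi(\gamma(l+1)-\gamma(l))\le2\epsilon_l-\rho_l . \tag{6}$$
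Also $\|\gamma(t)-\gamma(l)\|\le\rho_l+\epsilon_l$ on $[l,l+1]$. Integrating the triangle inequality gives $\operatorname{dist}(\gamma(l),A)\le2\rho_l+\epsilon_l$.

Call $l$ a *contact* if $\rho_l\le2\epsilon_l$. At a contact choose $z_l\in A$ within $5\epsilon_l$ of $\gamma(l)$. Let $l<m$ be consecutive contacts. Summing (6) gives $\psi(\gamma(m)-\gamma(l))\le2\epsilon_l$, and hence
$$\psi(z_m-z_l)\le22\,\epsilon_l .$$

Suppose that $I(z_l)\le l$ and $I(z_m)>I(z_l)$. The height of $z_m$ is then at least that of $z_l$. Using (4),
$$\|z_m-z_l\|\le\psi(z_m-z_l)\le22\epsilon_l<\ell_l/2\le\ell_{I(z_l)}/2 .$$
By (5), $I(z_m)\le I(z_l)+1$. In all cases, therefore,
$$I(z_l)\le l\quad\Longrightarrow\quad I(z_m)\le m. \tag{7}$$

*Step 3: conclusion.* Suppose that the origin is a limit point of $\gamma$. The height gains at most $\epsilon_l$ on any subinterval of $[l,l+1]$. So there are arbitrarily large integers $l_0$ with $\gamma^1(l_0)\le1/2$. Fix a large one.

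By (6), the height decreases from time $l$ to time $l+1$ unless $l$ is a contact. At the first contact $l\ge l_0$, if there is one, $z_l$ therefore has height less than $1$. It lies in the first storey, so $I(z_l)\le l$.

By (7), $I(z_m)$ is finite at this and all later contacts $m$, and hence $\gamma^1(m)\le H+5\epsilon_m$. Consequently
$$\gamma^1(t)\le H+7\epsilon_{l_0}\le H+\tfrac12\qquad\text{for all } t\ge l_0 .$$
The point $(H+1,0)$ of $A$ is therefore not a limit point. ∎

## 4 Lock-in Probability Calculation

### 4.1 The drift left after averaging

We use the Poisson equation decomposition of [11], as in [10, Chapter 4].

**Lemma 4.** *Under* **(A1)–(A5)** *there is a function $v_\theta(z)$, with modulus $O(\omega)$ in $\theta$ on bounded sets, such that for every control value $u$,*
$$h(\theta,z)-F(\theta)=v_\theta(z)-\sum_{z'}p(z'\mid z,u,\theta)\,v_\theta(z'). \tag{8}$$

*Proof.* Fix a control value $u_0$. Let $P$ be its transition matrix at $\theta$, and $\pi$ its invariant law. By **(A3)**,
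$$v_\theta=(I-P+\mathbf 1\pi)^{-1}(h(\theta,\cdot)-F(\theta))$$
solves (8) for $u=u_0$. The inverse is a smooth function of the positive matrix $P$, which gives the modulus.

Now fix $z$ and $u$. Consider the policy that uses $u$ at $z$ and $u_0$ elsewhere, with matrix $P'$ and invariant law $\pi'$. By **(A3)**,
$$0=\pi'(v_\theta-Pv_\theta)=\pi'(P'v_\theta-Pv_\theta)=\pi'(z)\,(P'v_\theta-Pv_\theta)(z).$$
Since $\pi'(z)>0$, equation (8) follows. ∎

Write $v_n=v_{\theta_n}(Z_n)$. Equation (8) turns (1) into
$$\theta_{n+1}-\theta_n=a(n)\,[F(\theta_n)+B_n+\xi_{n+1}+v_n-v_{n+1}], \tag{9}$$
where
$$B_n=E[v_{\theta_{n+1}}(Z_{n+1})-v_{\theta_n}(Z_{n+1})\mid\mathcal F_n],\qquad \xi_{n+1}=M_{n+1}+v_{n+1}-E[v_{n+1}\mid\mathcal F_n].$$
On $\{\|\theta_n\|\le R\}$, the variables $v_n$, $v_{n+1}$ and $\xi_{n+1}$ are bounded and $B_n=O(r_n)$. While the $v_k$ remain bounded, summation by parts gives
$$\sum_{k=n}^{m-1}a(k)(v_k-v_{k+1})=O(a(n)). \tag{10}$$

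Let $\{\zeta_k\}$ be any bounded martingale difference sequence of dimension at most $d$, and let $\eta>0$. If $t(m)\le t(n)+3$, then $\sum_{k=n}^{m-1}a(k)^2\le3a(n)$. Azuma's inequality thus gives a constant $c>0$ with
$$P\Big(\max_{m:\ t(n)<t(m)\le t(n)+3}\Big\|\sum_{k=n}^{m-1}a(k)\zeta_{k+1}\Big\|>\eta r_n\ \Big|\ \mathcal F_n\Big)\le2d\,e^{-cr_n^2/a(n)}. \tag{11}$$
For large $n$ we have $r_n^2/a(n)\ge a(n)^{2\beta-1}$. The right side of (11) is therefore $O(a(n)^2)$, and it is summable.

**Lemma 5.** *Under* **(A1)–(A5)**, *almost surely on $\{\sup_n\|\theta_n\|<\infty\}$, the limit set of $\{\theta_n\}$ is the limit set of a path with defect $O(r(t))$.*

*Proof.* For each integer $R$, apply (11) and the Borel–Cantelli lemma to $\xi_{k+1}\mathbf 1\{\|\theta_k\|\le R\}$. Let $\bar\theta$ be the linear interpolation of the iterates, with $\bar\theta(t(n))=\theta_n$. By (9) and (10), almost surely on the event of boundedness,
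$$\sup_{0\le s\le1}\Big\|\bar\theta(l+s)-\bar\theta(l)-\int_l^{l+s}F(\bar\theta(t))\,dt\Big\|=O(r(l)).$$
The discretization errors are of the order of the step-size, which is $o(r(l))$. Gronwall's inequality gives
$$\sup_{0\le s\le1}\|\bar\theta(l+s)-\Phi_s(\bar\theta(l))\|=O(r(l)).$$
Take the path (3) with $y_l=\bar\theta(l)$ for large $l$. By **(A5)** its defect is $O(r(t))$, and $\gamma(t)-\bar\theta(t)\to0$. ∎

### 4.2 A chain that uses the whole drift

We first define a function of Weierstrass type. For $j\ge1$ choose $s_j\in(0,1)$ with $\omega(s_j)=32^{-j}$. By **(A5)**, $s_{j+1}\le32^{-2}s_j$. Put
$$\phi(x)=\sum_{j\ge1}32^{-j}\cos(\pi x/s_j).$$
Under a shift by at most $s_j$, the terms of index less than $j$ change in total by at most $32^{-j}\pi/31$. The terms of index greater than $j$ change by at most $32^{-j}\cdot2/31$. It follows that $\phi$ has modulus $O(\omega)$, and that
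$$|\phi(x+s_j)-\phi(x)|\ge32^{-j}\big(2|\cos(\pi x/s_j)|-\tfrac16\big). \tag{12}$$

Let $Z_n=(Y_n,S_n)\in\{-1,1\}^d\times\{-1,1\}^d$ and $U_n\in[-\frac12,\frac12]^d$. For a constant $\Lambda>0$, consider
$$\theta_{n+1}=\theta_n+a(n)[F(\theta_n)+\Lambda Y_n+M_{n+1}]. \tag{13}$$
Given $\mathcal F_n$, the $2d$ signs of $Z_{n+1}$ and the vector $M_{n+1}$ are independent. The vector $M_{n+1}$ is uniform on $[-1,1]^d$, and
$$E[S_{n+1}\mid\mathcal F_n]=U_n,\qquad E[Y_{n+1}\mid\mathcal F_n]=(S_n-U_n)\,\phi(\theta_n^1).$$
All these means lie in $[-\frac12,\frac12]$, so **(A1)** and **(A2)** hold.

The function $v_\theta(y,s)=\Lambda(y+s\,\phi(\theta^1))$ satisfies (8) for every $u$. Averaging (8) under a stationary law gives **(A3)**. With this $v_\theta$, the variables $v_n$ and $\xi_{n+1}$ in (9) are uniformly bounded, and
$$B_n=\Lambda\,U_nD_n,\qquad D_n=E[\phi(\theta^1_{n+1})\mid\mathcal F_n]-\phi(\theta_n^1).$$
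The number $D_n$ is a function of $n$, $\theta_n$ and $Y_n$ alone. It is therefore known when $U_n$ is chosen.

**Lemma 6.** *There is $c_0>0$, independent of $\Lambda$ and of the control, such that $E[\,|D_n|\mid\mathcal F_{n-1}]\ge c_0r_n$ for all large $n>n_0$.*

*Proof.* Condition also on $Y_n$ and on all coordinates of $M_n$ except the first. Then $x=\theta_n^1$ is uniform on an interval $I$ of length $2a(n-1)\ge2a(n)$. Moreover $D_n=D(x)=G(x)-\phi(x)$, where $G(x)$ is the average of $\phi$ over the interval of length $2a(n)$ centred at $x+a(n)(F^1(\theta_n)+\Lambda Y_n^1)$.

Since $\phi$ has modulus $O(\omega)$, the function $G$ is Lipschitz with constant $C_1r_n/a(n)$. Here $C_1$ does not depend on $\Lambda$.

Fix $\kappa\in(0,\frac12]$, and let $j$ be the least index with $s_j\le\kappa a(n)$. For large $n$ we have $j\ge2$, and
$$32^{-j}=\omega(s_{j-1})/32\ge\omega(\kappa a(n))/32\ge\sqrt\kappa\,r_n/32 .$$
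Choose an interval $J$ whose length is a multiple of $s_j$ and at least $|I|/2$, such that $J$ and $J+s_j$ lie in $I$. The mean of $2|\cos(\pi x/s_j)|$ over $J$ is $4/\pi>7/6$. By (12),
$$2\int_I|D|\ \ge\ \int_J|D(x+s_j)-D(x)|\,dx\ \ge\ |J|\Big(\frac{\sqrt\kappa}{32}-C_1\kappa\Big)r_n .$$
Take $\kappa$ small enough that the bracket is positive. ∎

**Lemma 7 (Lock-in to a path).** *Put*
$$\delta=\frac{\Lambda c_0}{2K(L+1)},\qquad \eta=\frac{\delta}{5K}.$$
*Let $\gamma$ be a bounded path with defect at most $\eta\,r(t)$ for large $t$. Write $e_n=\theta_n-\gamma(t(n))$, and use in (13) the control*
$$U_n^i=-\tfrac12\operatorname{sgn}(D_n)\operatorname{sgn}(e_n^i).$$
*There is $c>0$ such that for all large $n_0$, on the event $\{\|e_{n_0}\|\le\eta r_{n_0}\}$,*
$$P\big(\|e_n\|\le\delta r_n\ \text{ for all } n\ge n_0\mid\mathcal F_{n_0}\big)\ge1-4d\sum_{n\ge n_0}e^{-cr_n^2/a(n)} .$$

*Proof.* Apply (11), for all $n\ge n_0$, to $\xi_{k+1}$ and to
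$$\Lambda\,\frac{a(k+1)}{a(k)}\big(|D_{k+1}|-E[\,|D_{k+1}|\mid\mathcal F_k]\big).$$
With the stated probability, none of the exceptional events occurs. We assume this, and prove $\|e_m\|\le\delta r_m$ by induction on $m$. The case $m=n_0$ is given.

Let $m>n_0$ and fix a coordinate $i$. By symmetry it is enough to bound $e_m^i$ from above. Let $n<m$ be the largest index for which
$$e_n^i\le0,\qquad\text{or}\quad n=n_0,\qquad\text{or}\quad t(m)-t(n)\ge1 .$$
Then $\tau=t(m)-t(n)\le2$, so $r_m\le r_k\le Kr_m$ for $n\le k\le m$. For $n<k<m$ we have $e_k^i>0$, and hence $B_k^i=-\Lambda|D_k|/2$. Lemma 6 gives
$$\sum_{k=n}^{m-1}a(k)B_k^i\le-\tfrac12\Lambda c_0\,\tau r_m+\tfrac12\eta r_n+O(a(n)).$$

Sum (9) from $n$ to $m-1$ and subtract the increment of $\gamma$. The remaining contributions are bounded as follows.

- The terms $F(\theta_k)-F(\gamma(t(k)))$ give at most $LK\delta\,\tau r_m$, by the induction hypothesis.
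- The martingale terms give at most $\eta r_n$.
- The defect of $\gamma$ gives at most $2\eta r_n$.
- The sum (10) and the discretization of $\gamma$ give $O(a(n))$.

Since $a(n)=o(r_n)$, for large $n_0$ we obtain
$$e_m^i\le e_n^i-K\delta\,\tau r_m+4K\eta\,r_m .$$
If $\tau\ge1$, use $e_n^i\le K\delta r_m$. Otherwise $e_n^i\le\eta r_n\le K\eta r_m$. In both cases $e_m^i\le5K\eta r_m=\delta r_m$. ∎

### 4.3 Proofs of the single time-scale results

*Proof of Theorem 2.* Necessity is Lemma 5. Conversely, let $\gamma$ have defect $O(r(t))$. The constant $\eta$ of Lemma 7 is proportional to $\Lambda$, so the lemma applies once $\Lambda$ is large. Start (13) at a large time $n_0$, within $\eta r_{n_0}$ of $\gamma(t(n_0))$. The iterates then have the same limit set as $\gamma$, with probability tending to one as $n_0\to\infty$. ∎

*Proof of Theorem 1.* The series equals $\int_0^\infty r^d\,dt$. If it diverges, apply Lemma 2 and Theorem 2. If it converges, take $A$ and $F$ from Lemma 3. The set $A$ is a compact connected set of equilibria, so it is internally chain transitive. By Theorem 2 it is not attainable. ∎

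*Proof of Corollary 1.* In (a) and (b), the step-size changes by a bounded factor while $t(n)$ increases by $2$. The last requirement of **(A5)** therefore follows from the others.

For (a) with $\alpha<\frac12$, take $\omega(x)=x^\alpha$. The series diverges exactly when $k(1+\alpha d)\le1$. For $\alpha\ge\frac12$, choose $\alpha'$ with $(1-k)/(kd)<\alpha'<\frac12$. An $\alpha$-Hölder kernel is $\alpha'$-Hölder on bounded sets, so statement 1 fails.

For (b), take $\omega(x)=(1+\frac1{3s}\ln^+\frac1x)^{-s}$ and $\beta=\frac13$.

For (c), choose $x_0=1$ and $x_{j+1}\le x_j/8$ such that the step-sizes lying in $(x_{j+1},x_j]$ have sum at least $2^{jd+1}$. Set $\omega(x_j)=2^{-j}$, let $\ln\omega$ be affine in $\ln x$ between these points, and put $\omega=1$ on $[1,\infty)$. Then **(A5)** holds with $\beta=\frac13$ and $K=8$. Each of these intervals contributes at least $2^{-d}$ to the series. ∎

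## 5 Two Time-scales without a Control Process

The control in Lemma 7 uses the time index. Without a control, the kernel can read the time only roughly, from the size of $w_n$. We therefore need a steering rule that depends on the position alone during long stages. It is obtained by aiming at the minimizer of a quadratic inf-convolution, a device of Clarke, Ledyaev, Sontag and Subbotin [8].

In this section $|\cdot|$ is the Euclidean norm, $L\ge1$ is a Lipschitz constant of $F$ for this norm, and $\rho(x)$ is the Euclidean distance from $x$ to $A$. Let $\pi(x)$ be a Borel choice of a nearest point of $A$. Let $\{y_j\}_{j\ge0}$ be a sequence in $A$ all of whose tails are dense in $A$. Put $\delta_j=2^{-j}/(400L)$.

### 5.1 The steering rule of one stage

Fix $j$ and write $\delta=\delta_j$. By Lemma 1 and (3), there are finitely many paths $\gamma_i:[0,T_i]\to\mathbb R^d$ that end at $y_j$, whose starting points are $\delta$-dense in $A$, and that satisfy
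$$\rho(\gamma_i)\le\delta,\qquad|\dot\gamma_i-F(\gamma_i)|\le\delta .$$
Let $T=\max_iT_i$ and $Q=\max(4,T/\delta^2)$. Define $V_j=\min(V^0,V^1)\ge 0$, where
$$V^0(x)=T+5Q\delta^2+\rho(x)^2,\qquad V^1(x)=\min_{i,\ 0\le s\le T_i}\big[\,Q|x-\gamma_i(s)|^2+T_i-s\,\big].$$

If $V^1(x)<V^0(x)$, let $q_j(x)=\gamma_i(s)$ for a Borel choice of the minimizer. Otherwise let $q_j(x)=\pi(x)$. Set
$$u_j(x)=-100L\delta_j\,\frac{x-q_j(x)}{|x-q_j(x)|},$$
with $u_j(x)=0$ when $x=q_j(x)$. We need three facts.

- If $\rho(x)\le\delta$, then $V^1(x)\le4Q\delta^2+T<V^0(x)$.
- If $\rho(x)\ge10\delta$, then $V^0(x)\le0.31\,Q\rho(x)^2<0.81\,Q\rho(x)^2\le V^1(x)$. Hence $q_j(x)=\pi(x)$.
- If $V^1(x)<V^0(x)$, then $\rho(x)<10\delta$ and $V^0(x)\le31Q\delta^2$. Hence $|x-q_j(x)|\le6\delta$.

### 5.2 Proof of Theorem 3

*Step 1: the kernel.* Let $u(\theta,w)$ be a continuous function with $|u|\le\frac14$ and $u(\theta,0)=0$. It will be chosen in Step 3. From the state $0$, the chain moves to a vector of independent signs with mean $2u(\theta,w)$. From every other state it returns to $0$. This kernel is continuous and irreducible, and its invariant law has mean $u(\theta,w)$.

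Start at an even time $N_0$, with $Z_{N_0}=0$ and $w_{N_0}=1$. Let $\theta_{N_0}$ be uniform on a ball of radius $\delta_0$ centred at a point of $A$. For even $n$ write
$$x=\theta_n,\qquad x^+=\theta_{n+2},\qquad \alpha=a(n)+a(n+1),\qquad \bar u=u(\theta_n,w_n).$$
When $\rho(x)\le1$, we have $x^+=x+\alpha[F(x)+\bar u]+\zeta$. Here $\zeta$ is the sum of a martingale difference of size $O(\alpha)$ and a term of size $O(\alpha^2+a(n)-a(n+1))$.

*Step 2: two drift inequalities.* Suppose that $\rho(x)\le 1$ and $|x-q|\le 1$. Let $q^+$ satisfy $|q^+-q-\alpha F(q)|\le\alpha\delta'+O(\alpha^2)$, where $0\le\delta'\le1$. Expanding the square gives
$$|x^+-q^+|^2\le|x-q|^2+2\alpha\big[L|x-q|^2+\delta'|x-q|+\langle x-q,\bar u\rangle\big]+2\langle x-q,\zeta\rangle+C\alpha^2 . \tag{14}$$
We write "err" for the last two terms, multiplied by $Q$ where appropriate. We set err $=0$ when $\rho(x)>1$.

First suppose that $10\delta_j\le\rho(x)\le23\delta_j$ and that $\bar u$ is a convex combination of $u_j(x)$ and $u_{j+1}(x)$. Then $\langle x-\pi(x),\bar u\rangle\le-50L\delta_j\rho(x)$. Take $q=\pi(x)$, $q^+=\Phi_\alpha(q)\in A$ and $\delta'=0$ in (14). This gives
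$$\rho(x^+)^2\le\rho(x)^2-500\,\delta_j^2\alpha+\text{err}. \tag{15}$$

Next suppose that $\bar u=u_j(x)$, $\rho(x)\le11\delta_j$ and $|x-y_j|>7\delta_j$. We claim that for small $\alpha$,
$$V_j(x^+)\le V_j(x)-\delta_j^2\alpha+\text{err}. \tag{16}$$

If $V^0(x)\le V^1(x)$, then $\rho(x)>\delta_j$ and $q_j(x)=\pi(x)$. The same choice of $q$ and $q^+$ proves (16).

Otherwise $q=q_j(x)=\gamma_i(s)$ is within $6\delta_j$ of $x$, and so $|q-y_j|>\delta_j$. Hence $s+\alpha\le T_i$ for small $\alpha$. Take $q^+=\gamma_i(s+\alpha)$ and $\delta'=\delta_j$. The bracket in (14) is non-positive. Using the pair $(i,s+\alpha)$ in the definition of $V^1(x^+)$ gives (16).

*Step 3: the stages.* The law of $\{w_n\}$ does not depend on $u$. Almost surely $w_n\to0$, and $w_n\neq0$ for all $n$. Put $\tau_0=\infty$. For $j=0,1,\dots$ make the following choices in turn. Each of the random requirements is allowed to fail with probability $\epsilon2^{-j-3}$.

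(i) Choose an even time $N_j$, later than all times chosen before, with the following properties. From $N_j$ onwards, $\alpha\le1$, $\alpha$ is small enough for (16), and $|x^+-x|\le\delta_j/2$ whenever $\rho(x)\le1$. The err terms of (15), and those of (16), sum to at most $\delta_j^2$ over every interval of even times from $N_j$ onwards. Finally, $|w_n|\le\tau_j$ for all $n\ge N_j$.

The requirement on the err terms can be met by Doob's inequality and **(A4)**, uniformly in the choice of $u$.

(ii) Choose an even time $N_j'$ with
$$\delta_j^2\,\big(t(N_j')-t(N_j)-3\big)>\max_{\rho(x)\le1}V_j(x).$$

(iii) Choose $\tau_{j+1}\in(0,\tau_j/2)$ such that $|w_n|\ge2\tau_{j+1}$ for all $N_0\le n\le N_j'$.

For each $n$, the iterate $\theta_n$ has a density whose bound does not depend on $u$. For $n>N_0$ this bound is $(2a(n-1))^{-d}$. By Lusin's theorem, there is a continuous $\tilde u_j$ with $|\tilde u_j|\le100L\delta_j$ that equals $u_j$ outside a set of arbitrarily small Lebesgue measure. Choose this set so small that the iterates meet it by time $N_{j+1}$ with probability at most $\epsilon2^{-j-3}$.

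Define $u(\theta,w)=\tilde u_j(\theta)$ for $2\tau_{j+1}\le|w|\le\tau_j$. Interpolate linearly in $|w|$ across the gaps, and put $u(\theta,0)=0$. This function is continuous because $\delta_j\to0$.

*Step 4: the limit set.* With probability at least $1-\epsilon$, none of the failures in Step 3 occurs. On this event, for even $n$,

- $\bar u=u_j(\theta_n)$ when $N_j\le n\le N_j'$;
- $\bar u$ is a convex combination of $u_j(\theta_n)$ and $u_{j+1}(\theta_n)$ when $N_j\le n\le N_{j+1}$.

Assume that $\rho(\theta_{N_j})\le22\delta_j$, as is true for $j=0$. Consider a maximal run of even times in $[N_j,N_{j+1}]$ during which $\rho\ge10\delta_j$, and let $m$ be its first time. Either $m=N_j$ or $\rho(\theta_m)\le10.5\,\delta_j$. By (15) and induction along the run, $\rho(\theta_n)\le23\delta_j$ and
$$\rho(\theta_n)^2\le\rho(\theta_m)^2-500\,\delta_j^2\,(t(n)-t(m))+\delta_j^2 .$$
A run beginning at $N_j$ thus lasts less than one unit of time. During every other run, $\rho\le11\delta_j$. Hence $\rho(\theta_n)\le11\delta_j$ for all even $n\le N_{j+1}$ with $t(n)\ge t(N_j)+1$.

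In particular $\rho(\theta_{N_{j+1}})\le22\delta_{j+1}$, so the argument applies to every $j$. The increments tend to zero, and therefore $\rho(\theta_n)\to0$ along all times.

Finally, suppose that the iterates stayed farther than $7\delta_j$ from $y_j$ during $[N_j,N_j']$. Sum (16) from the first even $n$ with $t(n)\ge t(N_j)+1$ up to $N_j'$. By (ii), this would give $V_j(\theta_{N_j'})<0$, which is impossible. So the iterates come within $7\delta_j$ of $y_j$ during stage $j$, for every $j$. Their limit set is $A$. ∎

## 6 Discussion on the Assumptions

**Remark 1 (Finite state space).** On an infinite compact state space, a transient chain such as $Z_n=1/n$ can imitate any deterministic vanishing perturbation. A converse then follows directly from [1]. Our chains are finite and irreducible, so this device is not available.

**Remark 2 (One chain for all sets).** When the series diverges, Lemma 2 applies to $\eta r$ for every $\eta>0$. We may then take $\Lambda=1$ in (13). The chain depends only on $\omega$ and $d$, and the control alone selects the limit set.

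**Remark 3 (The role of the dimension).** The field $F\equiv0$ is an obstruction only when $\sum a(n)\,\omega(a(n))<\infty$. For $a(n)=n^{-k}$ and $\alpha<\frac12$, this means $\alpha>(1-k)/k$. Lemma 3 lowers this exponent by the factor $d$, and Lemma 2 shows that no Lipschitz field lowers it further.

**Remark 4 (Stability).** Internal chain transitivity of $A$ is unaffected by changing $F$ outside a neighbourhood of $A$. We may therefore arrange that $F(\theta)=-\theta$ outside a ball. The iterates of (2) and (13) are then bounded, since the noise is bounded. The examples thus also satisfy the stability assumption of [10, Chapter 2].

## 7 Conclusion

For continuous kernels and a Lipschitz limiting o.d.e., internal chain transitivity is all that can be asserted about the limit set. This remains so for finite irreducible chains with exciting additive noise. On one time-scale, a modulus of continuity gives the exact further restriction of Theorem 2. That restriction excludes some internally chain transitive set precisely when $\sum a(n)\,\omega(a(n))^d$ converges.

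Two questions remain open. Theorem 3 gives no explicit modulus, so we do not know the exact criterion in the absence of a control. We also do not know which exponent replaces $d$ when $F$ is required to be $C^2$ or smoother.
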